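# Learning Inertia and Potential from One Quasi-Periodic Free Motion: Generic Identifiability up to Scale in Three or More Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian neural networks (LNNs) for tracking control are sometimes trained on a single motion recorded with the actuators off. We ask whether such data determine the inertia matrix and the potential when both are unknown functions. We treat frictionless real-analytic systems, and models whose kinetic energy is quadratic in the velocity.

With $n\ge3$ degrees of freedom, any inertia matrix and almost every potential in a random family, almost every quasi-periodic release from rest determines the Lagrangian among analytic models, up to scale and an additive constant. The amplitude is arbitrary. Near a stable equilibrium, explicit nonresonance, twist and coupling conditions give the same conclusion for most releases, and extend it to smooth models on a box swept by the motion. These conditions hold for almost all planar point-mass arms with at least three links. For $n=2$, under nonresonance and twist, most small releases are fitted exactly by a different Lagrangian.

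In the positive cases, one holding-torque measurement fixes the scale. For bounded analytic model classes, we then bound the model error by a power of the training loss and the inverse sample size, and derive a regional tracking bound for neural backstepping control.

**Index Terms:** Lagrangian neural networks, identifiability, invariant tori, backstepping control, trajectory tracking.

## I. Introduction

Structured neural controllers guarantee stability for all admissible weights, but they rely on a model of the plant. Qian, Xu, Ren and Wang [1] design such a controller for Lagrangian systems and obtain the model from an LNN [2], [3]. Their tracking analysis assumes a bound on the model error. In their three-link experiment, the training set is a single motion: the arm starts at rest and falls with zero input.

It is not clear that any error bound can follow from this experiment. The data contain no response to an applied force. They lie on one energy level, and a regular motion fills only an $n$-dimensional torus in the $2n$-dimensional state space.

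Existing guarantees use more data or fewer unknowns. The set of *all* motions generically determines the Lagrangian up to trivial changes [4]. Offen [5] proves convergence to a Lagrangian of the true dynamics when the samples fill a region of the state space. Finitely many rigid-body parameters can be identified from unactuated equations when the kinematics are known [6].

For a single trajectory, Shumaylov et al. [7] show that chaos can identify an analytic vector field, and that a first integral prevents identification in the unrestricted analytic class. Rudnev and Ten [8] recover an analytic potential or conformal factor on a surface, with the rest of the kinetic energy given. Wang et al. [9] use repeated passages through a position to identify scalar second-order equations. These results do not treat an arbitrary unknown matrix function $M(q)$, which the controller needs.

In this paper we show that one regular motion generically suffices when $n\ge3$. A small oscillation approaches each central configuration with $2^n$ velocities, or $2^{n-1}$ up to reversal. If $2^{n-1}>n$, these velocities satisfy a linear relation, and each relation gives algebraic equations for $M(q)$. We prove that these equations and energy conservation leave only the scale free in two settings: for random potentials at any amplitude (Theorem 1), and under explicit conditions at small amplitude (Theorem 2). The conclusion fails for $n=2$ (Theorem 3).

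Section II collects definitions and tools. Section III proves the identifiability results. Section IV gives the learning and tracking bounds. Section V verifies the conditions for planar arms, and Section VI concludes.

*Notations:* $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, $\mathbf 1=(1,\dots,1)$, and $|k|=\sum|k_i|$ for $k\in\mathbb Z^n$. $DX$ is a Jacobian, and $\langle f\rangle$ is the mean over $\mathbb T^n$. Momenta are identified with 1-forms. Transposes involve no complex conjugation. In estimates, $C$ denotes a constant that may change from line to line.

## II. Preliminaries

### A. Lagrangian Systems and Models

The plant has Lagrangian $L=\frac12\dot q^\top M(q)\dot q-V(q)$, where $M$ and $V$ are real analytic on $\mathbb R^n$ and $M$ is positive definite. Its dynamics are

$$M(q)\ddot q+C(q,\dot q)\dot q+\nabla V(q)=u+\tau^d,\tag{1}$$

with the Coriolis matrix in Christoffel form. A *free motion* is a solution with $u=\tau^d=0$. The *release from $q_0$* is the free motion with $q(0)=q_0$ and $\dot q(0)=0$.

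A *model* is a function $\hat L=\frac12\dot q^\top\hat M(q)\dot q-\hat V(q)$ with $\hat M$ symmetric and $\hat M,\hat V$ smooth. It *fits* a free motion if the residual

$$r=\frac{d}{dt}\frac{\partial\hat L}{\partial\dot q}-\frac{\partial\hat L}{\partial q}$$

vanishes for all $t\ge0$. The models $cL+c'$ always fit. A motion *determines $L$* if every fitting model that is analytic on a connected neighborhood of the closure of the path equals some $cL+c'$ there.

The quadratic kinetic energy, used in [3], cannot be relaxed to the convex one used in [1]. Let $E$ be the energy and $E_0$ its value on the motion. Then $L+\kappa(E-E_0)^2$ also has zero residual. It is strictly convex in $\dot q$ when $V$ is bounded below and $\kappa>0$ is small.

### B. Quasi-Periodic Motions

Write $\partial=\varpi\cdot\nabla_\theta$. A free motion is *quasi-periodic* if $q(t)=Q(\varpi t)$, where

- $Q:\mathbb T^n\to\mathbb R^n$ is analytic and $(Q,\partial Q)$ is an embedding;
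- $|k\cdot\varpi|\ge\gamma|k|^{-\tau}$ for some $\gamma,\tau>0$ and all $k\neq0$.

For a release, $q(t)$ is even in $t$, so $Q$ is even.

Given a model, write $r(t)=R(\varpi t)$ and define on $\mathbb T^n$

$$\hat\beta=(\hat M(Q)\partial Q)\cdot dQ,\qquad \hat E=\tfrac12\partial Q^\top\hat M(Q)\partial Q+\hat V(Q).$$

The next lemma is Herman's isotropy argument [10], applied to the model.

**Lemma 1.** *We have*

$$R\cdot dQ=d\hat E+\iota_\varpi d\hat\beta,\qquad \partial\hat E=R\cdot\partial Q,\qquad \partial(d\hat\beta)=d(R\cdot dQ).\tag{2}$$

*If the model fits, then $\hat E$ is constant and $\hat\beta$ is closed.*

*Proof.* The definition of $R$ gives $\partial\hat\beta=d[\hat L(Q,\partial Q)]+R\cdot dQ$. Cartan's formula and $\hat\beta(\varpi)-\hat L=\hat E$ give the first identity. Contracting it with $\varpi$ gives the second, and applying $d$ gives the third.

If the model fits, then $R=0$, because the orbit is dense in $\mathbb T^n$. So $\hat E$ and the coefficients of $d\hat\beta$ are constant. The latter have mean zero. ∎

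With $\hat L=L$, the lemma shows that the torus is a Lagrangian submanifold of an energy level.

### C. Normal Modes

At a nondegenerate minimum of $V$, choose analytic *modal coordinates* $x$ in which, up to a constant,

$$L=\tfrac12\sum_i(\dot x_i^2-\omega_i^2x_i^2)+L_d+\text{higher-order terms}.$$

Here $L_d$ is homogeneous of degree $d$. We take $d=4$ if the cubic terms vanish, and $d=3$ otherwise. Evaluate $L_d$ on the linear tori

$$\Gamma_a(\theta):\quad x_i=a_i\cos\theta_i,\quad \dot x_i=-\omega_ia_i\sin\theta_i,$$

whose actions are $J_i=\omega_ia_i^2/2$. Let $\chi(\theta,a)$ be the zero-mean solution of

$$\omega\cdot\nabla_\theta\chi=L_d-\langle L_d\rangle.\tag{3}$$

Expand $\chi$ in products of the functions $\cos k_i\theta_i$ and $\sin k_i\theta_i$. A triple $I\subset\{1,\dots,n\}$ is *coupled* if some nonzero term has sines exactly in the variables indexed by $I$. A family of triples is *connected* if joining the indices that share a triple gives a connected graph on $\{1,\dots,n\}$.

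We use three conditions, which depend only on derivatives of $L$ up to order four.

- **(A1) Nonresonance:** $k\cdot\omega\ne0$ for $0<|k|\le11$.
- **(A2) Twist:** the quadratic part $N_0(J)$ of the Birkhoff normal form [11] is nondegenerate. If $d=4$, then $N_0=-\langle L_4\rangle$.
- **(A3) Coupling:** the coupled triples form a connected family.

Some coupling is necessary, since every motion of a product system $L'+L''$ is fitted by $c'L'+c''L''$.

### D. The KAM Theorem

We use the following form of [12, Theorem A]. Let $\Omega_\alpha$ be the set of $\varpi$ in a domain $\Omega\subset\mathbb R^n$ that have distance at least $\alpha$ from its boundary and satisfy $|k\cdot\varpi|\ge\alpha|k|^{-n}$ for $k\ne0$. Consider

$$H=e(\varpi)+\varpi\cdot J+P(J,\theta;\varpi).$$

Suppose $P$ is real analytic, with supremum $\|P\|$, on $|J|<r$, $|\mathrm{Im}\,\theta|<s$, $\mathrm{dist}(\varpi,\Omega_\alpha)<h$, where $r,s,h\le1$.

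There are $c,C>0$, depending on $n$ and $s$, with the following property. If $\|P\|\le c\alpha r$ and $\alpha\le h$, then for each $\varpi\in\Omega_\alpha$ the Hamiltonian at a shifted parameter $\varphi(\varpi)\in\Omega$ has an invariant torus $\theta\mapsto(J(\theta),\Theta(\theta))$ with flow $\dot\theta=\varpi$. This embedding is analytic on $|\mathrm{Im}\,\theta|<s/2$. The maps $(J/r,\Theta-\theta)$ and $(\varphi-\mathrm{id})/\alpha$ are bounded by $C\|P\|/(\alpha r)$, and their Lipschitz constants in $\varpi$ are at most $C\|P\|/(\alpha^2r)$.

## III. Main Results

We first reduce identifiability to a rank test. We then verify the test at arbitrary amplitude and at small amplitude, and finally treat two degrees of freedom.

### A. A Rank Test

Let $\theta_1,\dots,\theta_k$ be real or complex points at which $Q=q_*$ and $DQ$ is invertible. Composing $\partial Q$ with the local inverses of $Q$ gives velocity fields $X_1,\dots,X_k$ near $q_*$, which we call *sheets*. Let $\mathcal S(q)$ be the space of symmetric matrices $A$ such that, at $q$,

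$$X_j^\top AX_j\ \text{is independent of }j,\qquad A\sum_jc_jDX_j\ \text{is symmetric whenever}\ \sum_jc_jX_j=0.\tag{4}$$

The sheets *pass the test* at $q_*$ if their values there span the whole space and $\dim\mathcal S(q_*)\le1$. This is an open condition on their 1-jets. It is unchanged by changes of coordinates and by a common rescaling of the sheets.

A quasi-periodic motion is *informative* if every strip $|\mathrm{Im}\,\theta|<s$ contains points whose sheets pass the test.

**Lemma 2.** *Suppose the sheets pass the test at $q_*$. Then every sufficiently small ball $U$ about $q_*$ has the following property. If, for some constant $c_0$ and all $j$,*

$$\|d(\hat MX_j)\|_{C^1(U)}+\|\tfrac12X_j^\top\hat MX_j+\hat V-c_0\|_{C^1(U)}\le\eta,$$

*then $|\hat M-cM|+|\hat V-cV-c'|\le C\eta$ on $U$ for some constants $c,c'$. This holds for smooth models on real balls and for holomorphic models on complex balls. In particular, an informative motion determines $L$.*

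*Proof.* Use $n$ of the sheets as a frame. The remaining sheets give a smooth basis of the relations $\sum c_j(q)X_j(q)=0$.

Fix $q$ and freeze the coefficients $c_j$ there. The field $\sum c_jX_j$ vanishes at $q$, so the Jacobian of $\hat M\sum c_jX_j$ at $q$ is $\hat M\sum c_jDX_j$. Its antisymmetric part is given by $\sum c_j\,d(\hat MX_j)$.

Thus (4) is a smooth linear system $\Lambda(q)A=0$ with $\|\Lambda\hat M\|_{C^1}\le C\eta$. Lemma 1 gives $\Lambda M=0$, so $M(q)$ spans the kernel. Write $\hat M=fM+N$ with $\mathrm{tr}(M^{-1}N)=0$. On this complement $\Lambda$ has a smooth left inverse, so $\|N\|_{C^1}\le C\eta$. Since $MX_j$ is closed,

$$df\wedge MX_j=d(\hat MX_j)-d(NX_j)=O(\eta).$$

The forms $MX_j$ span and $n\ge2$, so $df=O(\eta)$. Take $c=f(q_*)$. Subtracting $c$ times the true energy from the model energy gives the bound on $\hat V$.

A fitting analytic model extends holomorphically to a connected complex neighborhood of the closure of the path. The conclusions of Lemma 1 extend to a thin strip. If the motion is informative, the case $\eta=0$ and analytic continuation finish the proof. ∎

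For a family $P_s$ indexed by $s\in\{\pm1\}^n$, define

$$P_I=2^{-n}\sum_s\Big(\prod_{i\in I}s_i\Big)P_s .$$

**Lemma 3.** *Consider a sequence of families of vector fields $X_s$ near a point $x$, matrix functions $M$ with $M(x)\to\mathrm{Id}$, and nonzero numbers $\delta\to0$. Put $P_s=MX_s$. Assume the following limits of 1-jets at $x$:*

1. *$P_s\to(s_1\pi_1(x_1),\dots,s_n\pi_n(x_n))$, where every $\pi_i(x_i)\ne0$.*
2. *For each $I$ in a connected family of triples, $\delta^{-1}P_I\to\nabla\chi_I$, where $\partial_i\partial_j\chi_I(x)\ne0$ for distinct $i,j\in I$.*

*Then the fields $X_s$ eventually pass the test at $x$.*

*Proof.* The fields $X_{\{i\}}$ eventually form a frame. It suffices to show that $\mathcal S(x)$ eventually contains no nonzero traceless matrix. Otherwise, unit traceless elements converge along a subsequence to some $A\neq0$.

By the first condition in (4), $\sum s_is_j\pi_i\pi_jA_{ij}$ is independent of $s$. Hence $A$ is diagonal.

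Write $\delta^{-1}X_I(x)=\sum b_iX_{\{i\}}(x)$. The coefficients $b_i$ converge. The field $\delta^{-1}X_I-\sum b_iX_{\{i\}}$ vanishes at $x$, so its Jacobian there is

$$M(x)^{-1}\Big(\delta^{-1}DP_I-\sum b_iDP_{\{i\}}\Big).$$

This tends to $\nabla^2\chi_I(x)$ minus a diagonal matrix. The second condition in (4) now gives $(A_{ii}-A_{jj})\partial_i\partial_j\chi_I(x)=0$. By connectedness, $A$ is scalar. Being traceless, it is zero, a contradiction. ∎

### B. Releases of Arbitrary Amplitude

Consider a quasi-periodic release from $q_0$, in linear coordinates with $M(q_0)=\mathrm{Id}$. The initial force $g=-\nabla V(q_0)$ is nonzero. Since $Q$ is even, $DQ(0)=0$. The momentum $p=M(Q)\partial Q$ is therefore a local coordinate on the torus at $\theta=0$. As the torus is Lagrangian, it is locally given by

$$q=q_0+\nabla F(p),\qquad F=F_3+O(|p|^5),$$

where $F_3$ is a cubic form. Conservation of energy gives $g\cdot\nabla F_3=\frac12|p|^2$.

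Choose an orthogonal $O$ with $O\mathbf 1=\sqrt n\,g/|g|$. The normalized cubic $\tilde F(p)=|g|F_3(Op)/\sqrt n$ lies in the affine space

$$\mathcal C=\{G\text{ a cubic form}:\ \mathbf 1\cdot\nabla G=\tfrac12|p|^2\}.$$

Call a cubic $G$ *good* if, for some $x\in\mathbb C^n$, the equation $\nabla G(p)=x$ has $2^n$ simple solutions whose local continuations in $x$ pass the test. This property is open, and is invariant under orthogonal transformations and rescaling.

**Lemma 4.** *If $\tilde F$ is good, the release is informative. For $n\ge3$, all cubics outside a proper algebraic subset $Z\subset\mathcal C$ are good.*

*Proof.* Put $q=q_0+t^2x$ and $p=tp'$. The equation of the torus becomes $\nabla F_3(p')+O(t^2)=x$. Simple solutions persist as $t\to0$, and the rescaled sheets converge with their derivatives to those of $F_3$. Thus the test is passed at complex points $\theta$ arbitrarily close to $0$.

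Next, choose $\ell$ with $\mathbf 1\cdot\ell=0$ and no zero entry, and let

$$G=\tfrac16\sum p_i^3+\delta(\ell\cdot p)^3\in\mathcal C .$$

For $x$ in the positive orthant, put $P_s^0=(s_i\sqrt{2x_i})_i$. The solutions of $\nabla G(p)=x$ are

$$P_s=P^0_s-\delta\nabla_x(\ell\cdot P_s^0)^3+O(\delta^2).$$

Lemma 3 applies with $\chi_{\{i,j,k\}}=-6\ell_i\ell_j\ell_k\sqrt{8x_ix_jx_k}$. So $G$ is good for small $\delta\ne0$.

By Chevalley's theorem, the good cubics form a constructible subset of the complexification of $\mathcal C$. This subset has an interior point, so it contains a nonempty Zariski-open set. ∎

To define a random potential, fix real entire functions $\psi_1,\psi_2,\dots$ whose span is dense in $C^\infty(\mathbb R^n)$, with $\sum|\psi_j|$ locally uniformly convergent on $\mathbb C^n$. An example is the family $\kappa q^k/k!$, $k\in\mathbb N^n$, for any $\kappa>0$. Put

$$V_\lambda=V+\sum_j\lambda_j\psi_j,$$

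where the $\lambda_j$ are independent and uniform on $[-1,1]$. The inertia matrix is not perturbed.

**Theorem 1.** *Let $n\ge3$. For every $q_0$, the probability that the release from $q_0$ in the system $(M,V_\lambda)$ is quasi-periodic but not informative is zero. Moreover, for almost every $\lambda$, every quasi-periodic release from outside a null set of positions is informative, and so determines the Lagrangian.*

*Proof.* We show that perturbations of the potential move $\tilde F$ in every direction of $\mathcal C$.

*Step 1: compactness.* Let $\mathcal K_m$ be the set of $(\lambda,q_0)$ whose release has a quasi-periodic representation satisfying these bounds:

- $Q$ is holomorphic and bounded by $m$ on $|\mathrm{Im}\,\theta|<1/m$;
- $|\varpi|\le m$ and $|k\cdot\varpi|\ge|k|^{-m}/m$;
- the inverse of $(Q,\partial Q)$ is $m$-Lipschitz.

These sets exhaust the quasi-periodic releases. By Montel's theorem, any sequence of such representations has a convergent subsequence. The limit obeys the same bounds and parametrizes the closure of the limiting orbit. Hence $\mathcal K_m$ is compact, and on it the torus varies continuously in the $C^\infty$ topology.

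In particular, the pairs whose cubic is not good form a Borel set. By Lemma 4 and Fubini's theorem, it suffices to fix $q_0$ and $m$, and to show that $\tilde F\in Z$ has probability zero within $\mathcal K_m$. We may also restrict $g$ to a chart on which $O$ depends smoothly on $g$.

*Step 2: differentiation along $\mathcal K_m$.* Fix $(\lambda,q_0)\in\mathcal K_m$. Weinstein's neighborhood theorem gives symplectic coordinates near its torus in which $H=E_0+\varpi\cdot J+O(|J|^2)$.

Let $(\lambda',q_0)\in\mathcal K_m$ differ from it only in the first $b$ parameters. Put $W=V_{\lambda'}-V_\lambda$ and $\epsilon=|\lambda'-\lambda|$. For small $\epsilon$, the new torus is the graph of a closed form $\sigma=c+dS$, with $c$ constant and $\langle S\rangle=0$. Also $\sigma\to0$ in $C^\infty$ as $\epsilon\to0$.

The function $H+W$ is constant on this graph. Thus $\partial S+W\circ Q$ is constant up to an error that is $O(\mathcal E)$ in $C^r$, where $\mathcal E=\|\sigma\|_{C^r}^2+\epsilon^2$. Let $u_W$ be the zero-mean solution of

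$$\partial u_W=-(W\circ Q-\langle W\circ Q\rangle).$$

For $r$ large, the Diophantine condition gives $\|S-u_W\|_{C^4}\le C\mathcal E$.

Near $\theta=0$, the new torus is obtained from the old one by the Hamiltonian flow of $\pm(c\cdot\theta+S)$. Such a flow changes a generating function, to first order, by the restriction of its Hamiltonian. So, up to a fixed sign and an additive constant, $F$ changes by $(c\cdot\theta+S)(\theta(p))$, with error $O(\mathcal E)$ in $C^3$.

Both tori contain $(q_0,0)$. Therefore $c+dS(0)=O(\mathcal E)$, and

$$\sigma=du_W-du_W(0)+O(\mathcal E)\quad\text{in }C^3.$$

Interpolation against the bounded $C^{4r}$ norm gives $\|\sigma\|_{C^r}^2\le C\|\sigma\|_{C^0}^{3/2}$. Since $\sigma\to0$, this term can be absorbed. We obtain $\|\sigma\|_{C^3}=O(\epsilon)$ and $\mathcal E=o(\epsilon)$. Consequently

$$\tilde F(\lambda')=\tilde F(\lambda)+\mathcal DW+o(\epsilon),\tag{5}$$

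where $\mathcal D$ is a continuous linear map defined for all $W\in C^\infty(\mathbb R^n)$. If $W$ vanishes near $q_0$, the normalization does not change. Then $\mathcal DW$ is, up to sign, the normalized cubic part of $(u_W-du_W(0)\cdot\theta)(\theta(p))$.

*Step 3: a point with transverse sheets.* We claim that $\det DQ\not\equiv0$. Otherwise, near a point of maximal rank $k<n$, the image of $Q$ is a $k$-manifold. Because the torus is Lagrangian, its fibers over that manifold are open pieces of affine $(n-k)$-planes in momentum space. But an energy ellipsoid contains no line segment.

By Sard's theorem and density of the orbit, there is $t_0>0$ such that $Q(\theta_0)$ is a regular value of $Q$, where $\theta_0=\varpi t_0$. This value differs from the critical value $q_0$. Its preimages are $\pm\theta_0$ and finitely many other points $\theta_j$.

The velocities $v_j=\partial Q(\theta_j)$ have the same $M$-norm as $v_0=\partial Q(\theta_0)\neq0$, and they differ from $\pm v_0$. So none is parallel to $v_0$.

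For $\xi\perp\varpi$, define $\zeta$ near $Q(\theta_0)$ by $\zeta(Q(\theta))=\xi\cdot\theta$ for $\theta$ near $\theta_0$. The map $\xi\mapsto\nabla\zeta(Q(\theta_0))$ is an isomorphism from $\varpi^\perp$ to $v_0^\perp$. Thus, for $\xi$ outside finitely many hyperplanes of $\varpi^\perp$, we have $\partial(\zeta\circ Q)\ne0$ at all the other preimages $\theta_j$. Fix such a $\xi$.

*Step 4: $\mathcal D$ is onto.* Work in a thin embedded tube around an orbit segment slightly longer than $\{\varpi t:|t|\le t_0\}$, lifted to $\mathbb R^n$. Choose an even cutoff $B$ supported in the tube, equal to $1$ near $0$, with $\partial B$ supported in small neighborhoods $\pm U$ of $\pm\theta_0$. Put

$$S_\kappa=B(\theta)(\xi\cdot\theta)^3\cos(\kappa\,\xi\cdot\theta).$$

Then $\partial S_\kappa$ is even and supported in $U\cup-U$. There is a function $W_\kappa=w(q)\cos(\kappa\zeta(q))$, supported in $Q(U)$, such that $W_\kappa\circ Q=\partial S_\kappa$ on $U\cup-U$. The amplitude $w$ does not depend on $\kappa$.

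The rest of $W_\kappa\circ Q$ is supported near the other points $\theta_j$. There it has the form $\mathrm{Re}(ae^{i\kappa\psi})$, where $\psi=\zeta\circ Q$ and $\partial\psi\ne0$. Iterate the identity

$$ae^{i\kappa\psi}=\partial\Big(\frac{ae^{i\kappa\psi}}{i\kappa\,\partial\psi}\Big)-\partial\Big(\frac{a}{i\kappa\,\partial\psi}\Big)e^{i\kappa\psi}.$$

This expresses that part as $\partial$ of a function vanishing near $0$, plus a remainder that is $O(1/\kappa)$ in $C^r$. Hence the 3-jet of $-u_{W_\kappa}$ at $0$ tends to $(\xi\cdot\theta)^3$ as $\kappa\to\infty$, modulo constants.

The range of $\mathcal D$ is finite dimensional, hence closed. Since $Dp(0)\varpi=g$, it contains $(\ell\cdot p)^3$ for a dense set of $\ell\perp\mathbf 1$. These cubes span the cubics annihilated by $\mathbf 1\cdot\nabla$, which form the tangent space of $\mathcal C$. By density, $\mathcal D$ is already onto on the span of $\psi_1,\dots,\psi_b$ for some $b=b(\lambda)$.

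*Step 5: conclusion.* The set $Z$ is a finite union of submanifolds of positive codimension. Suppose $\tilde F$ lies in one of them, $Z_1$, on a set $\mathcal B$ of positive probability.

By Fubini's and Lebesgue's theorems, almost every $\lambda\in\mathcal B$ is a density point of its slice of $\mathcal B$ in the first $b$ parameters, for every $b$. Fix such a $\lambda$ and take $b=b(\lambda)$. The slice approaches $\lambda$ from every direction, so (5) forces the range of $\mathcal D$ to be tangent to $Z_1$. This contradicts Step 4. ∎

Theorem 1 needs no equilibrium, smallness or twist assumption. It does not say how many releases are quasi-periodic, a question we address near an equilibrium in Section III-C.

Motions that fill part of an energy level are easier. The following is a version of Weyl's argument on conformally and projectively equivalent metrics [13].

**Proposition 1.** *Let $n\ge2$. A free motion whose closure has positive measure in a regular energy level $\{E=E_0\}$ determines $L$.*

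*Proof.* A fitting analytic model has constant energy on the closure. For a set of $q$ of positive measure, the closure contains a positive-measure part of the velocity ellipsoid over $q$. For these $q$, the function $v^\top\hat Mv$ is constant on the whole ellipsoid.

By analyticity, $\hat M=fM$ and $\hat L=f(L+E_0)+\text{const}$ for a scalar function $f(q)$. On the energy level the residual is $(\nabla f\cdot v)Mv-(v^\top Mv)\nabla f$. Its vanishing for two independent velocities forces $\nabla f=0$. This holds on a set of positive measure, so $f$ is constant. ∎

### C. Small Oscillations

We now turn to a given system with a nondegenerate minimum of $V$. A property holds for *most small releases* if it holds for a measurable set of initial positions $x_0$ whose relative volume in $\{|x_0|<\varepsilon\}$ tends to one as $\varepsilon\to0$.

Rescale positions and momenta by $\varepsilon$, and put $\delta=\varepsilon^{d-2}$. Under (A1), the Birkhoff normal form gives an analytic symplectic map $\Psi_\varepsilon$ such that, on bounded sets,

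$$H\circ\Psi_\varepsilon=\omega\cdot J+\varepsilon^2N_\varepsilon(J)+O(\varepsilon^{10}),\qquad N_\varepsilon=N_0+O(\varepsilon^2).$$

The degree-$d$ part of $H$ is $-L_d$. So, up to $O(\varepsilon\delta)$, the map $\Psi_\varepsilon$ is the time-$\delta$ flow of the Hamiltonian $-\chi$ defined by (3).

**Lemma 5.** *Let $n\ge2$, assume (A1) and (A2), and let $\mathcal A\subset(0,\infty)^n$ be a closed cube. For small $\varepsilon$ there is a closed set $\mathcal A_\varepsilon\subset\mathcal A$ with the following properties. Each $a\in\mathcal A_\varepsilon$ gives a quasi-periodic torus $\Psi_\varepsilon\circ\Gamma_a+O(\varepsilon^3)$ of the scaled system, uniformly on a fixed complex strip. This torus contains a point with zero velocity, phase $o(1)$ and position $x_*(a)=a+o(1)$. The positions $x_*(a)$ cover $\mathcal A$ up to volume $o(1)$.*

*Proof.* By (A2), we may use $\varpi=\omega+\varepsilon^2\nabla N_\varepsilon(J)$ as a parameter. Let $\Omega$ be the image of the interior of $\mathcal A$, and expand $H\circ\Psi_\varepsilon$ about $J(\varpi)$.

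Take $r=\varepsilon^4$, $\alpha=\varepsilon^3$, and $h$ a small multiple of $\varepsilon^2$. Then $\|P\|=O(\varepsilon^2r^2+\varepsilon^{10})=O(\varepsilon^{10})$, so the KAM theorem applies. In the normal-form coordinates, its tori differ from $\Gamma_a$ by $O(\varepsilon^3)$, and this difference has Lipschitz constant $O(\varepsilon^2)$ in $a$. The excluded frequencies have relative volume $O(\alpha/\varepsilon^2)=O(\varepsilon)$.

After composition with $\Psi_\varepsilon$, the difference from $\Gamma_a(\theta)$ has size and Lipschitz constant $o(1)$ in $(\theta,a)$. The contraction principle gives a zero of the momentum near $\theta=0$. Its position satisfies $x_*=\mathrm{id}+o(1)$ in Lipschitz norm. Such a map moves points by $o(1)$ and changes volume by a factor $1+o(1)$. ∎

**Theorem 2.** *Let $n\ge3$, assume (A1)–(A3), and fix $0<\varrho<1$. Most small releases are quasi-periodic and informative, and hence determine $L$. For these releases, every fitting $C^\infty$ model equals some $cL+c'$ over the box $\{|x_i|\le\varrho|x_{0,i}|\}$.*

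*Proof.* For a coupled triple $I$, let $\chi_I$ be the sum of the terms of $\chi$ with sines exactly in $I$. Outside a proper algebraic set of amplitudes $a$, none of the functions $\chi_I(\cdot,a)$ vanishes identically.

Finitely many closed cubes avoiding this set and the coordinate hyperplanes cover all but an arbitrarily small part of the unit ball. After changing signs of coordinates, it suffices to treat one cube $\mathcal A$ as in Lemma 5.

Fix $\varrho<\varrho'<1$ and put $\vartheta_i=\arccos(x_i/a_i)$. Over the box $|x_i|<\varrho'a_i$, the linear torus has the $2^n$ momentum sheets

$$P_s^0=\big(-s_i\omega_i\sqrt{a_i^2-x_i^2}\big)_i .$$

The first-order change of a Lagrangian graph under a Hamiltonian flow gives the sheets of the true torus:

$$P_s=P_s^0+\delta\nabla_x\big[\chi(s_1\vartheta_1,\dots,s_n\vartheta_n,a)\big]+o(\delta).$$

This holds in $C^1$, uniformly for $a\in\mathcal A_\varepsilon$. For each coupled triple it follows that $\delta^{-1}P_I=\nabla_x[\chi_I(\vartheta,a)]+o(1)$.

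Take any sequence with $\varepsilon\to0$ and convergent amplitudes $a\in\mathcal A_\varepsilon$. For distinct $i,j\in I$, every term of $\chi_I$ has sines in both variables. Hence $\partial_i\partial_j\chi_I\not\equiv0$ at the limiting amplitude. By analyticity, all these mixed derivatives are nonzero at a common point of the box, and Lemma 3 applies there. By compactness of $\mathcal A$, for small $\varepsilon$ every torus of Lemma 5 passes the test at some real point of its box.

The fields $X_{\{i\}}$ form a frame on the whole box, so the system (4) has analytic coefficients there. The test is therefore passed on a dense open subset.

For a fitting smooth model, Lemma 2 gives $\hat M=fM$ and $df=0$ on this subset. By continuity, $f$ is constant on the box. Conservation of $\hat E$ then determines $\hat V$. ∎

### D. Three Degrees of Freedom Are Necessary

For $n=1$, the model $f(q)(L+E_0)$ fits any nonconstant motion of energy $E_0$, for every $f$. The failure persists for $n=2$, however the two modes are coupled.

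**Theorem 3.** *Let $n=2$ and assume (A1) and (A2). Most small releases are quasi-periodic and do not determine $L$. Each of them is fitted by a model, analytic near the closure of the path, whose inertia matrix is positive definite and nowhere proportional to $M$.*

*Proof.* Take a torus from Lemma 5, with the release at $\theta=0$. Its positions $x_i$ are even in $\theta$ and its velocities $v_i$ are odd. After division by constants, they tend to $c_i=\cos\theta_i$ and $\sin\theta_i$ on a fixed strip.

Put $w=\sin\theta_1\sin\theta_2$. Every bounded even holomorphic function on the strip can be written as $f_0(c)+f_1(c)w$. Here $f_0,f_1$ are holomorphic on a fixed neighborhood of $[-1,1]^2$, and are bounded there by a constant times the bound of the function.

Hence the normalized triple $(x_1,x_2,v_1v_2)$ extends to a near-identity holomorphic function of $(c,w)$ for $|w|<3$. Use it as new coordinates $(x,w')$. The relation $w^2=(1-c_1^2)(1-c_2^2)$ becomes an equation with exactly two roots in $|w'|<2$. The function $v_1^2$ becomes a function of $x$ alone, up to $o(1)$.

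Weierstrass division in $w'$, by Cauchy integrals over $|w'|=2$, now gives

$$v_1^2-B(x)v_1v_2=A(x)\quad\text{on the torus},\tag{6}$$

where $A,B$ are real analytic near the closure of the path and $B=o(1)$.

Relative to $M=\mathrm{Id}+o(1)$, the quadratic form in (6) has two distinct eigenvalues, near $1$ and $0$. Let $\Pi(x)$ be the $M$-orthogonal projection onto the first eigenline. Equation (6) and the energy equation determine both squared components of $v$ along the eigenlines. In particular, $v^\top M\Pi v=e(x)$ on the torus, for an analytic function $e$. Set

$$\hat M=M+M\Pi,\qquad\hat V=V-\tfrac12e.$$

Then $\hat E$ equals the true energy on the torus.

Near $x=0$, the sheets $X_{++}$ and $X_{+-}$ have equal squared components. By closeness to the linear torus, their first components agree and their second components are opposite. So $\Pi X_{++}=\frac12(X_{++}+X_{+-})$, and $\hat MX_{++}$ is closed.

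By (2), $R=0$ on an open subset of the torus. By analyticity, $R=0$ everywhere. ∎

## IV. LNN Training Error and Controller Design

We now pass from exact fits to finite data, and then to the closed loop.

### A. Learning from Finitely Many Samples

Before the release, the system is held at rest by the torque $u_0=\nabla V(q_0)\ne0$. This is the only force measurement we use. With sampling period $h$, the loss is

$$\ell_N=\frac1N\sum_{j=0}^{N-1}|r(jh)|^2+|\nabla\hat V(q_0)-u_0|^2 .$$

Let $\mathcal W$ be a compact convex workspace containing the path. It may be much larger than the path. Choose $\rho$ so that $M,V$ are holomorphic and bounded on the complex $\rho$-neighborhood $\mathcal W_\rho$. Let $\mathcal H_B$ be the class of models for which $\hat M,\hat V$ are holomorphic and bounded by $B$ on $\mathcal W_\rho$.

**Theorem 4.** *Fix an informative release and $\mathcal W,\rho,B$. For almost every $h>0$, there are $C,\sigma>0$ such that, for all $N$ and all models in $\mathcal H_B$,*

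$$e:=\|\hat M-M\|_{C^1(\mathcal W)}+\|\nabla\hat V-\nabla V\|_{C^0(\mathcal W)}\le C\Big(\ell_N+\frac1N\Big)^\sigma .\tag{7}$$

*If the measurements of $q,\dot q,\ddot q,u_0$ have errors at most $\eta$, with $\eta$ small, the same bound holds with $\eta^2$ added in the parentheses.*

*Proof.* Choose $s$ so that $Q$ is holomorphic near the strip $|\mathrm{Im}\,\theta|\le3s$ and maps it into $\mathcal W_{\rho/2}$. On this strip, $R$ is bounded uniformly over $\mathcal H_B$.

Within a bounded interval, the set of $h$ with $|e^{ihk\cdot\varpi}-1|<|k|^{-\tau-n-1}$ has measure $O(|k|^{-n-1})$. By the Borel–Cantelli lemma, almost every $h$ satisfies $|e^{ihk\cdot\varpi}-1|\ge c|k|^{-\tau-n-1}$ for some $c>0$ and all $k\ne0$.

The Fourier coefficients of $R^\top R$ decay exponentially. Summing a geometric series for each coefficient gives

$$\langle|R|^2\rangle\le\ell_N+C/N=:\epsilon^2 .$$

The Fourier coefficients of $R\cdot dQ$ are therefore bounded by

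$$C\min(\epsilon,e^{-3s|k|})\le C\epsilon^{1/3}e^{-2s|k|}.$$

Solving the last two equations in (2) shows that $d\hat\beta$ and $\hat E-\langle\hat E\rangle$ are $O(\epsilon^{1/3})$ in $C^1$ on $|\mathrm{Im}\,\theta|\le s$.

By Lemma 2, the functions $\hat M-cM$ and $\hat V-cV-c'$ are $O(\epsilon^{1/3})$ on a fixed complex ball in $\mathcal W_\rho$, with $c,c'$ bounded. Hadamard's three-circles inequality, applied along a finite chain of balls, bounds them by a fixed positive power of $\epsilon$ on $\mathcal W_{\rho/2}$. Cauchy's estimates bound their derivatives on $\mathcal W$. Finally,

$$|c-1||u_0|\le\sqrt{\ell_N}+|\nabla(\hat V-cV)(q_0)|,$$

which proves (7).

The residual is uniformly Lipschitz in the measured quantities. So the noise-free loss is at most twice the measured loss plus $C\eta^2$. ∎

Small loss is attainable by networks. Softplus networks approximate polynomials uniformly on complex compact sets, through finite differences with small input weights. Polynomials in turn approximate holomorphic functions on compact convex sets. Thus, after decreasing $\rho$ and taking $B$ larger than the bound of the true system, $\mathcal H_B$ contains networks with arbitrarily small noise-free loss. Theorem 4 does not assert that a particular training algorithm finds them.

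### B. Tracking Performance

Let the reference $q^d$ be bounded together with its first two derivatives. The neural backstepping controller of [1], which has the structure of the Slotine–Li law [14], is

$$\begin{aligned}
&z_1=q-q^d,\qquad \phi=\dot q^d-\nabla\Phi(z_1),\qquad z_2=\dot q-\phi,\\
&u=\nabla\hat V+\hat M\dot\phi+\hat C\phi-\nabla\Phi(z_1)-\mathsf D(z_2)z_2 .
\end{aligned}\tag{8}$$

We form $\hat C$ from the Christoffel symbols of $\hat M$. The networks $\Phi$ and $\mathsf D$ are arbitrary, subject to the following structural conditions: $\Phi\in C^2$, $\Phi(0)=0$, $\nabla\Phi(0)=0$, $\nabla^2\Phi\ge\alpha\,\mathrm{Id}$, and $\mathsf D$ is continuous with $\mathsf D\ge m\,\mathrm{Id}$. Here $\alpha,m>0$.

Put $Y=\Phi(z_1)+\frac12z_2^\top Mz_2$.

**Theorem 5.** *In the setting of Theorem 4, fix $y_0>0$ and suppose $\mathcal W$ contains all points within $\sqrt{2y_0/\alpha}$ of the reference. Let $M\le\bar m\,\mathrm{Id}$ on $\mathcal W$, $k=\min(2\alpha,m/\bar m)$, and $|\tau^d|\le\bar\tau$. There is a constant $C$, independent of $N$ and of the model in $\mathcal H_B$, with the following property. If*

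$$\Delta:=\bar\tau+C(\ell_N+1/N)^\sigma<\sqrt{2mky_0},$$

*then every solution of (1) and (8) with $Y(0)\le y_0$ satisfies*

$$|z_1(t)|^2\le\frac{2Y(0)}{\alpha}e^{-kt}+\frac{\Delta^2}{\alpha mk}.$$

*Proof.* On $\{Y\le y_0\}$ we have $q\in\mathcal W$. The signals $\dot q$, $\phi$ and $\dot\phi=\ddot q^d-\nabla^2\Phi\,(z_2-\nabla\Phi)$ are bounded there. So the model-based terms in (8) differ from their true values by at most $Ce$.

Use the skew symmetry of $\dot M-2C(q,\dot q)$, the bound (7), and $|\nabla\Phi|^2\ge2\alpha\Phi$. They give

$$\dot Y\le-|\nabla\Phi|^2-m|z_2|^2+\Delta|z_2|\le-kY+\frac{\Delta^2}{2m}.$$

Thus $\{Y\le y_0\}$ is invariant. Integration and $Y\ge\frac\alpha2|z_1|^2$ finish the proof. ∎

## V. Application to Planar Robot Arms

We verify (A1)–(A3) for a family of mechanisms whose potential is fixed by gravity, so that no random perturbation is available.

### A. A Formula for the Coupling

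Let three angles $\varphi_j$ rotate at positive rates $w_j$, with $w_1\pm w_2\pm w_3\ne0$. Suppose the coefficient of $e^{i(s_1\varphi_1+s_2\varphi_2+s_3\varphi_3)}$ in $L_d$ is $h_0+\sum_{i<j}h_{ij}s_is_jw_iw_j$. We use the identity

$$\frac1{w_1+w_2+w_3}=\frac{2w_1w_2w_3+\sum_{\rm cyc}w_1(w_1^2-w_2^2-w_3^2)}{\prod_{\pm,\pm}(w_1\pm w_2\pm w_3)},$$

whose denominator is even in each $w_j$. Solve (3) and take the part that is odd in all three signs. The coefficient of $\sin\varphi_1\sin\varphi_2\sin\varphi_3$ in $\chi$ is then a nonzero multiple of

$$2h_0+h_{12}(w_3^2-w_1^2-w_2^2)+h_{13}(w_2^2-w_1^2-w_3^2)+h_{23}(w_1^2-w_2^2-w_3^2).\tag{9}$$

### B. Arms with Three or More Links

Consider a planar arm under gravity, with link lengths $l_r$ and point masses $m_r$ at the ends of the links.

**Theorem 6.** *For every $n\ge3$, conditions (A1)–(A3) hold at the hanging equilibrium for all masses and lengths outside a closed null set. For these arms, most small releases satisfy the conclusions of Theorem 2, and Theorems 4 and 5 apply to them.*

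*Proof.* Rescale time so that gravity equals one. Put $\mu_r=\sum_{s\ge r}m_s$ and $b_r=1/l_r$. Let $y_r$ be the horizontal extent of link $r$. Its vertical shortening is $\frac12b_ry_r^2+\frac18b_r^3y_r^4+\cdots$. There are no cubic terms, and

$$L_2=\tfrac12\sum_{r,s}\mu_{\max(r,s)}\dot y_r\dot y_s-\tfrac12\sum_r\mu_rb_ry_r^2,\qquad L_4=\tfrac12K(y\dot y,y\dot y)-\tfrac18\nu(y^4).$$

Products of vectors are taken componentwise, and

$$K(f,f')=\sum_{r,s}\mu_{\max(r,s)}b_rb_sf_rf'_s,\qquad \nu(f)=\sum_r\mu_rb_r^3f_r .$$

The inverse of the matrix $(\mu_{\max(r,s)})$ is irreducible and tridiagonal. The frequencies $\omega_i$ are therefore simple. They and the modes $e_i$ depend analytically on the masses and lengths. It suffices to find one arm for which the finitely many analytic quantities that we use for (A1)–(A3) are all nonzero.

*Nonresonance.* Choose $b_{r+1}\ge2b_r$ with the numbers $\sqrt{b_r}$ rationally independent. Take $\mu_r=t^{r-1}$ and let $t\downarrow0$. The modes satisfy

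$$\omega^2\Big(\sum_{s\le r}e(s)+\sum_{s>r}t^{s-r}e(s)\Big)=b_re(r).\tag{10}$$

At $t=0$ this system is triangular, with $\omega_i^2=b_i$. Hence (A1) holds for small $t$.

Normalize the modes by $e_i(i)=1$, which does not affect (A2) or (A3). The vector $(t^{r-i}e_i(r))_r$ solves the transposed system, so it is bounded as well. Thus

$$|e_i(r)|\le C\min(1,t^{i-r}).\tag{11}$$

*Twist.* Substitute $y=\sum a_ie_i\cos\theta_i$ and write $\langle L_4\rangle=\sum B_{ij}a_i^2a_j^2$ with $B$ symmetric. Each $B_{ij}$ is a bounded combination of $K(e_ie_j,e_ie_j)$ and $\nu(e_i^2e_j^2)$. By (11), it is $O(\mu_{\max(i,j)})$. On the diagonal,

$$B_{ii}=\tfrac1{16}\omega_i^2K(e_i^2,e_i^2)-\tfrac3{64}\nu(e_i^4)=\mu_i\big(\tfrac1{64}b_i^3+o(1)\big).$$

So $(B_{ij}/\sqrt{\mu_i\mu_j})$ tends to an invertible diagonal matrix, and (A2) holds for small $t$.

*Coupling.* Take consecutive modes $i$, $j=i+1$, $k=i+2$. Use the angles $(\theta_i,\theta_j,2\theta_k)$, whose rates are $w=(\omega_i,\omega_j,2\omega_k)$. Put

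$$K'=K(e_ie_j,e_k^2),\qquad K''=K(e_ie_k,e_je_k),\qquad \nu'=\nu(e_ie_je_k^2).$$

With the signs absorbed into $w$, the corresponding coefficient of $L_4$ is

$$-\frac{a_ia_ja_k^2}{32}\Big[(w_1+w_2)w_3K'+2\big(w_1+\tfrac{w_3}2\big)\big(w_2+\tfrac{w_3}2\big)K''+3\nu'\Big].$$

By (9), the triple is coupled if

$$\kappa=3\nu'+(2\omega_k^2-\omega_i^2-\omega_j^2)K''-4\omega_k^2K'\ne0 .$$

At $t=0$, equation (10) gives

$$e_i(j)=\frac{b_i}{b_j-b_i},\qquad z:=e_i(k)e_j(k)=\frac{b_ib_j^2}{(b_j-b_i)(b_k-b_i)(b_k-b_j)} .$$

By (11),

$$\nu'/\mu_k\to b_k^3z,\qquad K''/\mu_k\to b_k^2z,\qquad K'/\mu_k\to b_k\big(b_je_i(j)+b_kz\big).$$

Therefore

$$\frac\kappa{\mu_k}\to\frac{b_ib_jb_k^2}{b_j-b_i}\left[\frac{b_j(b_k-b_i-b_j)}{(b_k-b_i)(b_k-b_j)}-4\right].$$

The fraction inside the brackets is less than one, so the limit is negative. All consecutive triples are coupled for small $t$, which proves (A3). ∎

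## VI. Conclusions

For frictionless analytic systems with at least three degrees of freedom, one quasi-periodic release from rest generically determines the inertia matrix and the potential among analytic models, up to scale and an additive constant. For almost all planar point-mass arms with at least three links, most small releases have this property. With two degrees of freedom, nonresonance and twist, most small releases do not.

When the release is informative and the model class is bounded and analytic, a holding torque fixes the scale. The model-error bound needed for neural backstepping control then follows on a compact workspace from the training loss and the sample size.

The constants in our bounds depend on the motion, and we have not estimated them numerically. Friction is not treated. Neither are motions that are not quasi-periodic and whose closure has zero measure in their energy level.
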